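# A short proof of false discovery rate control for the selective knockoff filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The selective knockoff filter of Sesia and Sun learns groups of individuals from masked data, and then uses the same observations to test conditional independence within each group. Their main theorem states that the null test statistics have symmetric signs and that the false discovery rate is controlled, conditional on the learned groups. We give a short, self-contained proof of both claims. Sign symmetry follows by changing one bit of the mask at a time. Error control follows from an exact identity: the false discovery rate is the expectation of a ratio that, by its definition, never exceeds the nominal level. This identity replaces both the optional stopping argument and the pairwise comparison of leave-one-out thresholds used in earlier analyses of the knockoff filter.

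## 1 Introduction

### 1.1 Background and motivation

Knockoff methods [1, 2] select variables by letting each one compete against a synthetic copy. Their usual target is a list of hypotheses fixed in advance, each concerning a whole population. Sesia and Sun [3] showed that the list may instead be learned from the data, and that its hypotheses may concern subgroups. Their selective knockoff filter (SKF) exchanges observations with their knockoffs at random, chooses the groups from the masked data, and only then computes test statistics. This line of work is continued in [4].

The guarantee for the SKF is Theorem 1 of [3]. Its proof establishes a sign symmetry and then appeals to the general theory of the knockoff filter, where much of the work is done. Our aim is to simplify the complete argument, from the sampling model to the error bound, without invoking any result about knockoffs.

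### 1.2 Preview of our contributions and related work

There are two standard routes from sign symmetry to false discovery rate (FDR) control. Both first bound the false discovery proportion by the nominal level times an auxiliary ratio of positive to negative null statistics. Both then show that this ratio has mean at most one.

Barber and Candès [1] do so with a reverse-time supermartingale, optional stopping, and a binomial calculation. This is the proof on which [3] relies, through [2]; see [5] for a recent exposition. Barber, Candès and Samworth [6] avoid martingales, and theirs is the simplest earlier argument known to us. They introduce a leave-one-out threshold for each hypothesis, prove a lemma comparing these thresholds in pairs, and use it to bring a sum of fractions to a common denominator. Both routes are reviewed in [7].

Our main simplification is to apply the symmetry directly to the false discovery proportion. A single explicit threshold then appears: the usual one, with its "+1" moved from the negative count to the positive count. The inequality defining this threshold is already the bound we need. Thus there is no auxiliary ratio whose mean must be estimated and no family of thresholds to compare. We also never need to sort the statistics or condition on their magnitudes. The outcome is an exact formula for the FDR, which we have not seen stated elsewhere.

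The closest precursor is [6], and our Lemma A2 can be read as identifying the common value of the thresholds compared there. The plan of flipping each negative sign and bounding the resulting sum deterministically is used by Soloff [8] for a different procedure and error rate; see also [9]. Computing each null's contribution to the FDR exactly is a familiar strategy for the Benjamini–Hochberg procedure [10].

Our proof of sign symmetry streamlines that of [3] and uses the same ingredients: the factorization behind Lemma 3.2 of [2], and the invariance of a uniform mask, which appears earlier in [11]. We apply them to one matrix entry, and bring in the learned groups only after conditioning on the masked data. The dependence of the groups on the whole sample then needs no further treatment. Related ideas include the local swaps of [12] and the view of knockoff inference as guessing from masked data in [13].

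### 1.3 Basic notation and setup

Each individual $i\in[n]=\{1,\dots,n\}$ has variables $X^{(i)}\in\mathbb R^p$, knockoffs $\tilde X^{(i)}\in\mathbb R^p$, an outcome $Y^{(i)}\in\mathbb R$, and covariates $Z^{(i)}\in\mathbb R^m$. The corresponding data matrices are $\mathbf X,\tilde{\mathbf X},\mathbf Y,\mathbf Z$.

As in Section 1.3 of [3], the covariates are treated as fixed and the individuals are independent. The row $(X^{(i)},\tilde X^{(i)},Y^{(i)})$ has law $P_{Z^{(i)}}$. The knockoffs are valid, meaning that under each $P_z$,

$$
(X,\tilde X)_{\mathrm{swap}(j)}\overset d=(X,\tilde X)\quad\text{for all }j\in[p],
\qquad\qquad
Y\perp\!\!\!\perp\tilde X\mid X. \tag{1}
$$

Here $\mathrm{swap}(j)$ exchanges $X_j$ and $\tilde X_j$.

Write $\mathbf A=[\mathbf X,\tilde{\mathbf X}]$. For $v\in\{0,1\}^{n\times p}$, let $\mathbf A_{\mathrm{swap}(v)}$ be the result of exchanging $X^{(i)}_j$ and $\tilde X^{(i)}_j$ wherever $v_{ij}=1$. Swapping by $v$ and then by $v'$ is the same as swapping by $v\oplus v'$, where $\oplus$ is entrywise addition modulo 2. For a real vector $w$, let $w^{[h]}$ denote $w$ with the sign of coordinate $h$ reversed.

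## 2 Individualized conditional testing

### 2.1 A review of the selective knockoff filter

**Masking and hypotheses.** Let $\mathbf V$ be uniform on $\{0,1\}^{n\times p}$ and independent of the data. The masked data are

$$
\mathcal M=\big(\mathbf A_{\mathrm{swap}(\mathbf V)},\mathbf Y,\mathbf Z\big).
$$

A *knockoff-invariant partition* is a collection $\hat\psi$ of maps $\hat\psi_j:\mathbb R^m\to[\hat G_j]$, for $j\in[p]$, chosen as an arbitrary function of $\mathcal M$. Each pair $h=(j,g)$ with $g\in[\hat G_j]$ indexes the hypothesis

$$
\mathcal H_h:\qquad Y\perp\!\!\!\perp X_j\mid X_{-j}\ \text{ under }P_z,\ \text{ whenever }\hat\psi_j(z)=g. \tag{2}
$$

This is hypothesis (5) of [3] with the covariates fixed; Appendix A1 discusses random covariates. Let $\mathcal N$ be the set of $h$ for which $\mathcal H_h$ is true. Let $B_h\in\{0,1\}^{n\times p}$ indicate the block of entries tested by $h$, namely the entries $(i,j)$ with $\hat\psi_j(Z^{(i)})=g$. Both $\mathcal N$ and the blocks are functions of $\mathcal M$.

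**Test statistics.** The original data can be recovered from $\mathcal M$ and $\mathbf V$. Hence any importance measures $T_h,\tilde T_h$ computed from the original and masked data can be written as

$$
[\mathbf T,\tilde{\mathbf T}]=\tau(\mathcal M,\mathbf V,\xi),
$$

where $\xi$ is an independent random seed. Exchanging variables and knockoffs in block $h$, with the masked data held fixed, replaces $\mathbf V$ by $\mathbf V\oplus B_h$. The SKF requires that, for each $h$,

$$
\tau(\mathcal M,\mathbf V\oplus B_h,\xi)\mid\mathcal M
\ \overset d=\
[\mathbf T,\tilde{\mathbf T}]_{\mathrm{swap}(h)}\mid\mathcal M, \tag{3}
$$

where $\mathrm{swap}(h)$ exchanges $T_h$ and $\tilde T_h$. This is condition (7) of [3], which we need only for one block at a time. The test statistics are $\mathbf W=\mathbf T-\tilde{\mathbf T}$.

**The filter.** Fix $\alpha\in(0,1)$. For a real vector $w$ and $t\in(0,\infty]$, define

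$$
N_+(w,t)=\#\{h:w_h\ge t\},\qquad N_-(w,t)=\#\{h:w_h\le -t\}.
$$

The knockoff filter [1], with the "+1" needed for FDR control, uses the threshold

$$
\hat t(w)=\min\big\{t:\ 1+N_-(w,t)\le\alpha\,N_+(w,t)\big\}. \tag{4}
$$

The minimum is over the nonzero values among the $|w_h|$, and $\min\emptyset=\infty$. The SKF rejects $\mathcal H_h$ if $W_h\ge\hat t(\mathbf W)$. Its false discovery proportion is

$$
\mathrm{FDP}=\sum_{h\in\mathcal N}a_h(\mathbf W),
\qquad
a_h(w)=\frac{\mathbb 1\{w_h\ge\hat t(w)\}}{\max\{1,\,N_+(w,\hat t(w))\}}. \tag{5}
$$

### 2.2 An exact formula for the false discovery rate

With the same conventions as in (4), define

$$
t^*(w)=\min\big\{t:\ N_-(w,t)\le\alpha\,\big(1+N_+(w,t)\big)\big\},
\qquad
b_h(w)=\frac{\mathbb 1\{w_h\le-t^*(w)\}}{1+N_+(w,t^*(w))}. \tag{6}
$$

For every $w$, the definition of $t^*$ gives

$$
\sum_h b_h(w)=\frac{N_-(w,t^*(w))}{1+N_+(w,t^*(w))}\le\alpha. \tag{7}
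$$

This includes the case $t^*(w)=\infty$, in which the sum is zero.

**Theorem 1.** *Let $\hat\psi$ be a knockoff-invariant partition, and let $\mathbf W=\mathbf T-\tilde{\mathbf T}$ for importance measures satisfying (3). Given all the other random quantities, let $\mathbf U$ have independent entries, with $U_h$ uniform on $\{\pm1\}$ for $h\in\mathcal N$ and $U_h=+1$ otherwise. Then, with $\odot$ denoting the entrywise product,*

$$
\mathbf W\mid\mathcal M\ \overset d=\ \mathbf W\odot\mathbf U\mid\mathcal M, \tag{8}
$$

*and*

$$
\mathbb E[\mathrm{FDP}\mid\mathcal M]
=\mathbb E\Big[\sum_{h\in\mathcal N}b_h(\mathbf W)\ \Big|\ \mathcal M\Big]\le\alpha. \tag{9}
$$

*Both statements also hold conditional on $\hat\psi$ instead of $\mathcal M$.*

The last sentence contains Theorem 1 of [3]; the equality in (9) is an addition. The statistics may have ties and zeros, and no densities are assumed. The complete proof is in Appendix A2.

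To illustrate (9), take two true hypotheses, nonzero statistics, and $\alpha=1/2$. The four sign patterns are equally likely. The FDP is $1$ for $(+,+)$ and $0$ otherwise. The sum in (7) is $1/2$ for $(+,-)$ and $(-,+)$, and $0$ otherwise. Both have mean $1/4$, but the second quantity never exceeds $\alpha$.

## 3 Discussion

The validity of the SKF comes down to two observations. Exchanging a null entry with its knockoff and flipping the corresponding mask bit changes neither the joint law nor the masked data. Reversing a negative sign turns the inequality in (4) into the one in (6).

The second observation does not involve groups or masks. It therefore also proves FDR control for the ordinary knockoff filter [1, 2], and for any statistics whose joint law is invariant under reversing each null sign. The results of [3] on conditional randomization tests are separate from the SKF and are not considered here.

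## A1 Additional details on random covariates

This appendix concerns the meaning of the hypotheses and is not used in the proof of Theorem 1.

If the $Z^{(i)}$ are sampled from a law $P_Z$, Theorem 1 applies conditional on $\mathbf Z$. One might then prefer to call $\mathcal H_h$ true when (2) holds for $P_Z$-almost every $z$ in its region. The proof uses (2) only at the observed covariates, so it covers this reading under the following condition:

> There is a fixed countable family $\mathcal C$ of Borel sets such that, almost surely, whenever a learned region $R$ contains a point $Z^{(i)}$, some $C\in\mathcal C$ satisfies $Z^{(i)}\in C\subseteq R$.

Indeed, let $F_j$ be the set of $z$ at which the independence in (2) fails for variable $j$. Almost surely, no $Z^{(i)}$ lies in any of the countably many sets $C\cap F_j$ that have $P_Z$-measure zero. Hence every hypothesis that holds almost everywhere in its region also holds at the observed points of that region.

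The condition is satisfied for discrete covariates (use singletons) and for regions built from a fixed finite discretization (use its cells), as in Section 2.4 of [3]. It is also satisfied whenever each observed point is interior to its region (use rational balls).

With no condition at all, the almost-everywhere reading would make the theorem false. Let $p=1$, let $Z$ be uniform on $[0,1]$, let $X,\tilde X$ be independent standard normals independent of $Z$, and set $Y=X\,\mathbb 1\{Z>1/2\}$. Split $[0,1/2]$ into $n$ equal intervals $I_g$. Use the regions

$$
\big(I_g\setminus\{Z^{(1)},\dots,Z^{(n)}\}\big)\cup\{Z^{(g)}\},\qquad g\in[n],
$$

together with one region for the remainder. The first $n$ hypotheses hold almost everywhere. Take $T_g=\mathbb 1\{Y^{(g)}=X^{(g)}\}$ and $\tilde T_g=\mathbb 1\{Y^{(g)}=\tilde X^{(g)}\}$, with both measures zero for the remainder. Then (3) holds and $W_g=\mathbb 1\{Z^{(g)}>1/2\}$ almost surely, so the FDR under that reading tends to one as $n\to\infty$. For unrestricted partitions, the fixed-covariate reading (2) is therefore the appropriate one.

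## A2 Mathematical proofs

**Lemma A1.** *Almost surely, for every $h\in\mathcal N$, the matrices $\mathbf V\oplus B_h$ and $\mathbf V$ have the same conditional law given $\mathcal M$.*

**Lemma A2.** *For every real vector $w$ and every index $h$, we have $a_h(w^{[h]})=b_h(w)$.*

*Proof of Theorem 1.* Condition on $\mathcal M$. This fixes $\mathcal N$ and the blocks, and $\xi$ remains independent of $\mathbf V$. For $h\in\mathcal N$, Lemma A1 and (3) give

$$
[\mathbf T,\tilde{\mathbf T}]
=\tau(\mathcal M,\mathbf V,\xi)
\overset d=\tau(\mathcal M,\mathbf V\oplus B_h,\xi)
\overset d=[\mathbf T,\tilde{\mathbf T}]_{\mathrm{swap}(h)},
$$

so $\mathbf W\overset d=\mathbf W^{[h]}$. Composing these sign reversals shows that $\mathbf W\overset d=\mathbf W\odot u$ for every possible value $u$ of $\mathbf U$. Averaging over $u$ proves (8).

Next, by (5), the symmetry $\mathbf W\overset d=\mathbf W^{[h]}$, Lemma A2, and (7),

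$$
\mathbb E[\mathrm{FDP}\mid\mathcal M]
=\sum_{h\in\mathcal N}\mathbb E\big[a_h(\mathbf W^{[h]})\mid\mathcal M\big]
=\mathbb E\Big[\sum_{h\in\mathcal N}b_h(\mathbf W)\ \Big|\ \mathcal M\Big]\le\alpha.
$$

Since $\hat\psi$ is a function of $\mathcal M$, the tower property gives both conclusions conditional on $\hat\psi$. $\square$

*Proof of Lemma A1.* Call an entry $(i,j)$ *null* if $Y\perp\!\!\!\perp X_j\mid X_{-j}$ under $P_{Z^{(i)}}$. Because $\mathbf Z$ is fixed, the set of null entries is not random. Let $e$ be the indicator matrix of one null entry $(i,j)$.

By nullity and the second part of (1), the law of row $i$ factors as $Q(dx,d\tilde x)\,K(dy\mid x_{-j})$. Exchanging $x_j$ and $\tilde x_j$ preserves $Q$, by the first part of (1), and does not affect $K$. Since the rows are independent and $\mathbf V$ is uniform and independent of them, the map

$$
(\mathbf A,\mathbf Y,\mathbf V)\longmapsto(\mathbf A_{\mathrm{swap}(e)},\mathbf Y,\mathbf V\oplus e)
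$$

preserves the joint law. It also leaves $\mathcal M$ unchanged, because the two swaps by $e$ cancel. Therefore, almost surely,

$$
\mathbb P[\mathbf V=v\oplus e\mid\mathcal M]=\mathbb P[\mathbf V=v\mid\mathcal M]
$$

simultaneously for the finitely many choices of $v$ and $e$. If $h\in\mathcal N$, every entry of the block $B_h$ is null by (2). Applying the last identity once for each of these entries proves the claim. $\square$

*Proof of Lemma A2.* If $w_h\ge0$, both sides are zero. Suppose $w_h<0$. The vectors $w$ and $w^{[h]}$ have the same candidate thresholds, and for $0<t\le|w_h|$,

$$
1+N_-(w^{[h]},t)=N_-(w,t),\qquad N_+(w^{[h]},t)=1+N_+(w,t).
$$

For these $t$, the inequality defining $\hat t(w^{[h]})$ in (4) is thus the inequality defining $t^*(w)$ in (6). So either both thresholds exceed $|w_h|$, and both sides are zero, or they share a value $t\le|w_h|$, and both sides equal $1/(1+N_+(w,t))$. $\square$
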